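# The Optimal Rate of Convergence to 1/2 for Message Passing and Parallel Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much each layer of a graph neural network can contribute to its worst-case approximation ratio for maximum directed cut. Let $\varrho=3+2\sqrt2$. We prove that the best ratio of a message-passing network of depth $r$ is $1/2-\Theta(\varrho^{-2r})$. This rate is attained by an explicit network of constant width. It cannot be improved with arbitrary width, arbitrary aggregation functions or random node features. The depth needed for a $(1/2-\epsilon)$-approximation is therefore $\ln(1/\epsilon)/(2\ln\varrho)$, up to an additive constant. We then show that the same exponent governs the maximization of any nonnegative submodular function with $r$ rounds of parallel value queries. This gives the exact leading constant in the adaptive complexity of that problem, for which only the order $\Theta(\log(1/\epsilon))$ was known.

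## 1. Introduction

Many prediction tasks end with the selection of a subset: the labels of an instance, a diverse summary, or one side of a cut. The score of a subset is often submodular and not monotone, and directed cut is the basic example. In practice, the selection is made in a few parallel steps, such as the layers of a graph neural network or batches of calls to a scoring model.

The connection between graph neural networks and local algorithms has been used to bound their approximation ratios and depth (Sato et al., 2019; Loukas, 2020). For directed cut, one layer suffices to run the *oblivious* algorithms of Feige and Jozeph (2015). These attain ratio $0.4853$ and, under a symmetry assumption, cannot exceed $0.4889$ (Hwang et al., 2024). Local versions of the double greedy algorithm of Buchbinder et al. (2015) approach $1/2$ (Censor-Hillel et al., 2017; Kawarabayashi and Schwartzman, 2018; Saxena et al., 2024), with $O(1/\epsilon)$ rounds for ratio $1/2-\epsilon$. What is the best ratio at depth $r$?

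For general submodular functions, $1/2$ is optimal with polynomially many queries (Feige et al., 2011). In the adaptive model of Balkanski and Singer (2018), Chen et al. (2019) and Ene et al. (2018) obtained $1/2-\epsilon$ in $\widetilde O(1/\epsilon)$ rounds. Li et al. (2020) showed that many rounds can be needed only when a random set is already almost a $1/2$-approximation. The closest work to ours is the recent preprint arXiv:2612.46924. It proves that the worst-case number of rounds is $\Theta(\log(1/\epsilon))$, and that a constant number suffices in expectation. One-round algorithms are studied in arXiv:2612.43047. What is the exact exponential rate? Is it slower for general submodular functions than for cuts?

**Our contributions.** We answer these questions.

In Section 3, we give a network of constant width whose ratio at depth $r$ is $1/2-O(\varrho^{-2r})$.

In Section 4, we prove a matching lower bound for all message-passing networks. This determines the optimal depth up to an additive constant.

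In Section 5, we extend both bounds to general submodular functions, up to a factor polynomial in $r$. The main tool is a stability result: if few rounds do not reach $1/2$, then the function is close to a bipartite cut function, apart from a perturbation whose signs reveal the optimal set.

## 2. Preliminaries

We write $c,C$ for positive absolute constants, which may change from line to line, and $A\lesssim B$ for $A\le CB$. Note that $\varrho+\varrho^{-1}=6$.

**Directed cut.** Consider a finite digraph with at least one arc and no loops. Given $x\in[-1,1]^V$, select each vertex $u$ independently with probability $(1+x_u)/2$. An arc is cut if its tail is selected and its head is not.

Let $b_u$ be the out-degree of $u$ minus its in-degree, divided by its total degree. Let $P$ be the operator that averages over neighbors, ignoring directions. Take inner products and norms with respect to the probability measure proportional to degree. Then $P$ is self-adjoint, $-I\preceq P\preceq I$, and the expected fraction of cut arcs is $Q(x)/4$, where
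$$Q(x)=1+2\langle b,x\rangle-\langle x,Px\rangle .$$

**Message-passing networks.** Each vertex starts with a random seed, and the seeds are i.i.d. A layer replaces the state of each vertex by a function of that state and of the multiset of pairs (direction of arc, state of neighbor). After $r$ layers, a readout maps the state of $u$ to $x_u$. These functions are arbitrary measurable maps, shared by all vertices, and may themselves be drawn at random. We denote by $\mathrm{gap}^{\rm net}_r$ the difference between $1/2$ and the supremum of the expected approximation ratios that such networks guarantee on all digraphs.

**Parallel submodular maximization.** An $r$-round algorithm queries a nonnegative submodular function $f:2^{[n]}\to\mathbb R_+$ in at most $r$ batches, and then returns a set. It may be randomized. Its number of queries is bounded by a polynomial in $n$, which may depend on $r$. We define $\mathrm{gap}^{\rm sub}_r$ in the same way for these algorithms.

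## 3. A depth-optimal network

Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. The network computes
$$x_0=0,\qquad x_1=\operatorname{clip}(2b),\qquad x_{k+1}=\operatorname{clip}\big(2x_k-x_{k-1}+4(b-Px_k)\big).\tag{1}$$
Each step takes one layer. The candidate outputs are
$$z_k=(x_{k-1}+2x_k+x_{k+1})/4,\qquad 1\le k<r .$$

**Theorem 1.** *For each $r\ge2$, there is a distribution over $k$, independent of the graph, such that rounding $z_k$ gives expected approximation ratio at least $1/2-C\varrho^{-2r}$ on every digraph.*

The proof is in Appendix A. Recurrence (1) describes frictionless motion with inelastic walls, as in the ballistic simulated bifurcation heuristic of Goto et al. (2021). Its step size is the largest that avoids exponential growth on the spectral interval $[0,1]$. At eigenvalue $-1$, which corresponds to a bipartition, each step amplifies the signal by $\varrho$. The main difficulty is clipping. We show that any signal it destroys is paid for by an increase in the cut value.

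## 4. A matching lower bound

**Theorem 2.** *For each $r\ge1$, there is a finite simple digraph on which every message-passing network of depth $r$ has expected approximation ratio at most $1/2-c\varrho^{-2r}$.*

The proof is in Appendix B. Vertices carry hidden Gaussian vectors, and neighboring vectors have a tridiagonal cross-covariance. As in lower bounds for first-order optimization (Nesterov, 2004), each layer can reveal only one more coordinate. The visible block is positive definite, while the full matrix has eigenvalue $-1$. The graph is thus bipartite, but a network of depth $r$ cannot profit from this.

**Corollary 3.** *We have $\mathrm{gap}^{\rm net}_r=\Theta(\varrho^{-2r})$. The least depth that guarantees ratio $1/2-\epsilon$ is*
$$\frac{\ln(1/\epsilon)}{2\ln\varrho}+O(1).$$

In the long run, each layer divides the gap by $\varrho^2=17+12\sqrt2\approx33.97$.

## 5. Extension: general submodular functions

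Value queries can be chosen using global information, and a general submodular function need not be quadratic. Neither difference changes the exponent.

**Theorem 4.** *For all $r\ge1$,*
$$c\,\varrho^{-2r}\le \mathrm{gap}^{\rm sub}_r\le C r^C\varrho^{-2r}.$$
*For fixed $r$, the lower bound holds even with $e^{o(n)}$ queries.*

**Corollary 5.** *The least number of rounds that guarantees ratio $1/2-\epsilon$ for unconstrained submodular maximization is*
$$\frac{\ln(1/\epsilon)}{2\ln\varrho}+O(\log\log(1/\epsilon)).$$

The lower bound is proved in Appendix B.4. It conceals the instance of Theorem 2 with a nested form of symmetry-gap smoothing (Vondrák, 2013). Li et al. (2020) also use symmetry gaps to conceal successive layers.

The upper bound is proved in Appendix C. The algorithm repeatedly groups elements with similar normalized marginal values, and returns the best fractional point that is constant on the groups. The analysis follows the conditional averages of an optimal solution along these partitions. Unless the algorithm reaches $1/2$, their squared norms must grow at rate $\varrho^2$. The query count is polynomial in $n$, but its dependence on $r$ is of tower type. The theorem therefore concerns rounds, and does not provide a practical algorithm.

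## 6. Conclusion

We determined the depth needed to approach ratio $1/2$ for directed cut up to an additive constant, and showed that a simple recurrence attains it. The same exponent gives the leading constant for parallel maximization of all nonnegative submodular functions. It remains open to remove the factor $r^C$ in Theorem 4, and to attain its exponent with $\mathrm{poly}(n,1/\epsilon)$ queries.

## Appendix A. Proof of Theorem 1

We may assume that $r$ is large, by adjusting $C$. Let $\sigma\in\{\pm1\}^V$ be an optimal cut, and put $\Gamma=\max_kQ(z_k)-1$. Let $n_k$ be the argument of clip at step $k$ minus $x_k$. Then $n_kx_k=|n_k|$ pointwise.

**Energy.** Define
$$D_k=\langle b,x_k+x_{k+1}\rangle-\langle x_k,Px_{k+1}\rangle-\tfrac14\|x_{k+1}-x_k\|^2 .$$
By (1),
$$D_0=\tfrac14\|x_1\|^2+\tfrac12\|n_1\|_1,\qquad D_k-D_{k-1}=\tfrac14\langle n_{k+1},x_{k+1}-x_{k-1}\rangle\ge0 .$$
With $y=(x_{k+1}+x_{k-1})/2-x_k$, expanding gives
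$$Q(z_k)-1=\tfrac12(D_k+D_{k-1})+\tfrac1{16}\|x_{k+1}-x_{k-1}\|^2+\tfrac14\langle y,(I-P)y\rangle .$$
Set $p=\|x_1\|^2/4$, $q=\Gamma-D_0$ and $m=r-2$. It follows that $D_m-D_0\le q$ and $\|x_{k+1}-x_{k-1}\|\le4\sqrt q$. Hence
$$\|x_k\|\le\begin{cases}2k\sqrt q&k\text{ even},\\ 2\sqrt p+2(k-1)\sqrt q&k\text{ odd}.\end{cases}\tag{2}$$

**Clipping.** We have
$$\|n_2\|_1=4(D_1-D_0),\qquad \|n_{k+1}\|_1\le8(D_k-D_{k-1})+9\|x_{k-1}\|^2 .\tag{3}$$
The identity holds since $x_0=0$. For the inequality, fix a vertex and put $t=x_{k-1}\operatorname{sign}n_{k+1}$. Then
$$|n_{k+1}|-2n_{k+1}(x_{k+1}-x_{k-1})=|n_{k+1}|(2t-1).$$
This is nonpositive if $t\le0$. If $t>0$, then (1) gives $|n_{k+1}|\le9$, and $2t-1\le t^2$.

**Amplification.** Put $A=I+P$, $a=\langle b,\sigma\rangle$ and $s_k=\langle\sigma,x_k\rangle$. Then $Q(\sigma)/2-1=a-\frac12\langle\sigma,A\sigma\rangle$. Moreover, $s_1=2a-\langle\sigma,n_1\rangle$ and
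$$s_{k+1}-6s_k+s_{k-1}=4a-4\langle A\sigma,x_k\rangle-\langle\sigma,n_{k+1}\rangle .$$
Let $T_j=(\varrho^j+\varrho^{-j})/2$. Set $\lambda_k=T_{m-k}/T_m$ for $k<m$, and $\lambda_m=1/(2T_m)$. The left sides, weighted by $\lambda_k$ and summed over $1\le k\le m$, telescope to $-s_1+\lambda_m(s_{m+1}-s_{m-1})$.

Put $Z=2+4\sum_{k=1}^m\lambda_k$ and $\bar x=(4/Z)\sum_{k=1}^m\lambda_kx_k$. Since $0\preceq A\preceq2I$, we have $\langle A\sigma,\bar x\rangle-\frac12\langle\sigma,A\sigma\rangle\le\|\bar x\|^2$. Therefore
$$\frac{Q(\sigma)}2-1\le\frac{\|n_1\|_1}2+\|\bar x\|^2+\frac1Z\sum_{k=1}^m\lambda_k\|n_{k+1}\|_1+2\lambda_m\sqrt q .\tag{4}$$

As $m\to\infty$, we have $\lambda_k\to\varrho^{-k}$, with $\lambda_k\le2\varrho^{-k}$, and $Z\to2\sqrt2$. We use
$$\sum_{k\text{ odd}}\varrho^{-k}=\frac{\sqrt2}8,\qquad\sum_{k\ge1}k\varrho^{-k}=\frac14,\qquad\sum_{k\ge1}k^2\varrho^{-k}=\frac{\sqrt2}4 .$$
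By (2), for large $m$, $\|\bar x\|\le0.501\sqrt p+0.208\sqrt q$. Thus $\|\bar x\|^2\le0.3(p+q)$. Also by (2),
$$\sum_j\varrho^{-j}\|x_j\|^2\le\frac{4p}\varrho+\frac{16q}{\varrho^2}+4(p+q)\sum_{j\ge3}j^2\varrho^{-j}\le0.944p+0.729q .$$
By (3), the third term of (4) is then at most
$$\frac1{2\sqrt2}\Big(\frac{4q}\varrho+\frac9\varrho(0.944p+0.729q)\Big)+o(1)(p+q)\le0.52p+0.65q .$$
Finally, $2\lambda_m\sqrt q\le0.05q+20\lambda_m^2$. Since $\Gamma=p+q+\|n_1\|_1/2$, we obtain
$$\max_kQ(z_k)\ge Q(\sigma)/2-C\varrho^{-2r}.$$
As $Q(\sigma)\ge Q(0)=1$, the best candidate has ratio at least $\alpha=1/2-C\varrho^{-2r}$.

**Choice of the output.** Associate to each digraph the vector whose $k$th entry is the expected number of arcs cut by $z_k$, minus $\alpha$ times the optimum. Each such vector has a nonnegative entry, and disjoint unions add the vectors. Their convex cone therefore misses the open negative orthant. A separating hyperplane gives the required distribution over $k$. ∎

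## Appendix B. Proofs of the lower bounds

### B.1 A Gaussian edge

Let $v\in\mathbb R^{r+1}$ be the unit vector with $v_k\propto\varrho^k-\varrho^{-k}$. Put $\delta=v_1/(4\pi)$, so that $\delta\ge c\varrho^{-r}$.

Let $J$ be symmetric and tridiagonal, with off-diagonal entries $-1/4$. Its first $r$ diagonal entries are $1/2$, and its last is $-1+v_r/(4v_{r+1})$. Write $J_r$ for its leading $r\times r$ block. Then $Jv=-v$, and
$$\begin{aligned}
y^\top(I+J)y&=\tfrac14\textstyle\sum_kv_kv_{k+1}(y_k/v_k-y_{k+1}/v_{k+1})^2,\\
y^\top(I-J)y&\ge\tfrac14\big(y_1^2+\textstyle\sum_k(y_k+y_{k+1})^2\big),\\
y^\top J_ry&\ge\tfrac14\big(y_1^2+\textstyle\sum_{k<r}(y_k-y_{k+1})^2\big).
\end{aligned}$$

Take $U\sim N(0,I+J)$. Independently, take a centered Gaussian pair $(t,V)$ with $\operatorname{Var}t=1$, $\operatorname{Cov}V=I-J$ and $\operatorname{Cov}(t,V)=\sqrt2\delta e_1$. This pair exists because $2\delta^2\le1/4$. Set
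$$g=(U+V)/\sqrt2,\qquad g'=(U-V)/\sqrt2,\qquad s=\operatorname{sign}t .$$
We regard $g,g'$ as the types of two neighbors, with the arc leaving the first when $s=1$. Both types are standard Gaussian, their cross-covariance is $J$, and $(s,g,g')$ has the law of $(-s,g',g)$. For values $x,x'$ at the two endpoints, write $Q(x)=\mathbb E(1+sx)(1-sx')$.

**Lemma 6.**

1. *For $k\le r$, the law of $(s,g'_{\le k})$ given $g$ depends only on $g_{\le k+1}$.*
2. *The function $\sigma=\operatorname{sign}(v\cdot g)$ satisfies $\sigma'=-\sigma$ and $Q(\sigma)\ge2+16\delta^2$.*
3. *Every $[-1,1]$-valued function $x$ of $g_{\le r}$ satisfies $Q(x)\le1+4\delta^2$.*

*Proof.* Given $g$, the pair $(t,g')$ is Gaussian with mean $(\delta g_1,Jg)$ and constant covariance. This proves part 1.

For part 2, $v\cdot U=0$ gives $\sigma'=-\sigma$. The signs of standard Gaussians with correlation $\kappa$ have correlation $(2/\pi)\arcsin\kappa$. Hence $\mathbb E s\sigma\ge2\delta v_1/\pi=8\delta^2$.

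For part 3, represent $g_{\le r}$ and $g'_{\le r}$ as a common vector $H\sim N(0,J_r)$ plus independent $N(0,I-J_r)$ noises. The variable $\delta e_1^\top J_r^{-1}H$ has variance $\kappa\le4\delta^2$. Add independent Gaussian noise to it to obtain $\tilde t$ of variance one. Then $(\tilde t,g_{\le r})$ has the law of $(t,g_{\le r})$. With $\bar x=\mathbb E[x\mid H]$ and $\bar s=\mathbb E[\operatorname{sign}\tilde t\mid H]$,
$$Q(x)-1=\mathbb E[2\bar s\bar x-\bar x^2]\le\mathbb E\bar s^2=\tfrac2\pi\arcsin\kappa\le\kappa .\qquad∎$$

### B.2 Networks on a tree

Give the root $u$ of the $N$-regular tree a standard Gaussian type. Generate each child's type and edge direction from the law of $(s,g')$ given its parent's type, independently across children. By the symmetry of the edge law, this process is invariant under automorphisms of the tree. Add the network's seeds.

**Lemma 7.** *If $N\ge(2r+2)^2/\delta^4$, the output $x$ of every depth-$r$ network satisfies $Q(x)\le1+5\delta^2$.*

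*Proof.* We use a conditional form of correlation decay on trees; compare Backhausz et al. (2015). Let $\Pi_k$ be conditional expectation given all types, seeds and directions in the radius-$k$ ball around $u$. Neighbor averaging $P$ is self-adjoint on isomorphism-invariant functions of the rooted labeled tree.

Suppose that such a function $y$ depends on radius $k\ge1$. Given the radius-$(k-1)$ ball around $u$, its values at the $N$ neighbors of $u$ are independent. Thus $\|Py-\Pi_{k-1}Py\|\le\|y\|_\infty/\sqrt N$. With $x_k=\Pi_kx$, this gives
$$|\langle x_k,Px_k\rangle-\langle x_{k-1},Px_{k-1}\rangle|=|\langle x_k-x_{k-1},P(x_k+x_{k-1})\rangle|\le2/\sqrt N .$$
Likewise, the average direction at $u$ is within $1/\sqrt N$ in $L^2$ of its conditional mean given the root's type. Hence $|Q(x)-Q(x_0)|\le(2r+2)/\sqrt N$.

Averaging $x_0$ over the root's seed does not change $Q(x_0)$. By Lemma 6(1) and induction, the law of the directions and seeds in a branch of depth $k$ depends only on the first $k$ coordinates of its root's type. The averaged $x_0$ is therefore a function of $g_{\le r}$, and Lemma 6(3) applies. ∎

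Fix such an $N$. Define colors as follows. The color $c_0$ is constant, and $c_{k+1}(u)$ consists of $c_k(u)$ and the multiset of pairs $(s_{uv},c_k(v))$ over neighbors $v$. Let $\omega=(c_r,\sigma)$, which takes finitely many values. Let $p$ be the law of $(s,\omega,\omega')$ on an edge. By symmetry among neighbors:

> $(*)$ For $k<r$, the law of $(s,c_k(\omega'))$ given $\omega$ is the empirical distribution recorded in $c_{k+1}(\omega)$.

### B.3 Proof of Theorem 2

Property $(*)$ and the symmetry $p(s,\omega,\omega')=p(-s,\omega',\omega)$ are linear equations with rational coefficients. They therefore have a rational probability solution $p'$ with the same support, arbitrarily close to $p$.

For a sufficiently divisible integer $M$, create $Mp'(\omega)/N$ vertices of type $\omega$. Give each $N$ half-edges, labeled by the multiset in $c_r(\omega)$. Allocate to each triple $(s,\omega,\omega')$ exactly $Mp'(s,\omega,\omega')$ of the half-edges at type $\omega$ with label $(s,c_{r-1}(\omega'))$. Property $(*)$ makes this possible. Pair them with the half-edges allocated to $(-s,\omega',\omega)$.

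By induction, the colors in this multigraph are the prescribed ones. Every finite multigraph has finite covers of arbitrarily large girth, a fact also used by Kuhn et al. (2016). Take a cover of girth greater than $2r+2$. It has the same colors and edge statistics.

In this cover, as in the tree, the colors $c_r$ of an arc's endpoints determine the oriented tree within distance $r$ of the arc. They therefore determine the probability that a given network cuts it. If $p'$ is close enough to $p$, Lemmas 6 and 7 bound every network's ratio by
$$\frac{1+6\delta^2}{2+16\delta^2}\le\frac12-\frac{\delta^2}2 .\tag{5}$$
This completes the proof. ∎

### B.4 Proof of the lower bound in Theorem 4

Let $\Omega$ be the support of $\omega$ and $\mu$ its law. View $Q$ as a quadratic on $L^2(\mu)$. It is nonnegative on $[-1,1]^\Omega$, and its second partial derivatives are nonpositive.

For $k\le r$, let $L_k$ be the space of functions of $c_k$, and put $L_{r+1}=\mathbb R^\Omega$. Let $\Pi_k$ now be conditional expectation onto $L_k$. By $(*)$, the $L^2(\mu)$ gradient of $Q$ maps $L_{k-1}$ into $L_k$. By Lemma 7, $Q\le1+5\delta^2$ on the part of the cube in $L_r$.

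**Lemma 8.** *For each $\nu>0$, there are $\gamma>0$ and a smooth $\widetilde Q$ with nonpositive second partial derivatives such that $Q+\nu\le\widetilde Q\le Q+4\nu$ on the cube and, for $1\le k\le r$,*
$$\|x-\Pi_{k-1}x\|\le\gamma\ \Longrightarrow\ \widetilde Q(x)=\widetilde Q(\Pi_kx).$$

*Proof.* Constants in this proof may depend on $p$ and $r$. Put $Q_k=Q\circ\Pi_k$, $D_k=Q_{k+1}-Q_k$ and $d_k=\|x-\Pi_{k-1}x\|$. The quadratic $D_k$ and its gradient vanish on $L_{k-1}$. Hence $|D_k|\lesssim d_k^2$ and $\|\nabla D_k\|\lesssim d_k$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $\Lambda$, set
$$\gamma^2=e^{-3\Lambda},\qquad\zeta(t)=t\psi(t/\gamma^2),\qquad\chi(t)=\psi\big(\ln(t/\gamma^2)/\Lambda\big),\qquad\chi(0)=0 .$$
Define
$$R_k(x)=\sum_{j=k}^{r+1}\zeta\big(\|(\Pi_j-\Pi_{j-1})x\|^2\big),\qquad\widehat Q=Q_1+\sum_{k=1}^r\chi(R_k)D_k .$$
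We have $R_k\ge d_k^2-2(r+1)\gamma^2$, $\|\nabla R_k\|\lesssim d_k$ and $\|\nabla^2R_k\|\lesssim1$.

Where $\chi(R_k)<1$, we have $d_k^2\lesssim e^{-\Lambda}$. Thus $|\widehat Q-Q|\lesssim e^{-\Lambda}$. Where a derivative of $\chi$ at $R_k$ is nonzero, we have $d_k^2\lesssim R_k$. Since $|\chi'(t)|\lesssim1/(\Lambda t)$ and $|\chi''(t)|\lesssim1/(\Lambda t^2)$,
$$\nabla^2\widehat Q=\nabla^2Q_1+\sum_k\chi(R_k)\nabla^2D_k+O(1/\Lambda).$$
The numbers $\chi(R_k)$ are nonincreasing in $k$. The main term is therefore a convex combination of the matrices $\nabla^2Q_j$, whose entries are nonpositive. For large $\Lambda$, the function $\widetilde Q=\widehat Q+\nu(3-\langle1,x\rangle^2)$ has the required signs and bounds.

If $d_k\le\gamma$, every $R_l$ has the same value at $x$ and at $\Pi_kx$, and this value is zero for $l\ge k$. The remaining terms involve only $Q_1,\dots,Q_k$, which proves the implication. ∎

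Take $\nu=\delta^2/5$. Give the elements of $[n]$ i.i.d. types $\omega_i\sim\mu$, and define
$$x_S(\omega)=\frac1{n\mu(\omega)}\sum_{i:\,\omega_i=\omega}(2\cdot1_{i\in S}-1),\qquad f(S)=\widetilde Q(x_S).$$
The function $f$ is submodular. With probability $1-o(1)$, all type frequencies are within $o(1)$ of $\mu$. On this event, $f$ is nonnegative and bounded, and $\max f\ge2+16\delta^2$.

Let $\mathcal F_k$ be generated by the colors $c_k(\omega_i)$. If $S$ is $\mathcal F_k$-measurable, then $\Pi_kx_S=\mathbb E[x_S\mid\mathcal F_k]$. By Hoeffding's inequality, any fixed deviation of $x_S$ from this mean has probability $e^{-\Omega(n)}$.

Fix the algorithm's random bits. Simulate it, enforcing its query budget, with the answers $\widetilde Q(\Pi_kx_S)$ in round $k$. By induction, its round-$k$ queries are $\mathcal F_{k-1}$-measurable and its output is $\mathcal F_r$-measurable. By Lemma 8 and a union bound, all simulated answers equal the true answers with probability $1-o(1)$. With the same probability, the output has value at most $1+5\delta^2+4\nu+o(1)$. Averaging gives a fixed nonnegative $f$ on which the ratio is bounded by (5). ∎

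## Appendix C. Proof of the upper bound in Theorem 4

In this appendix, products of vectors are coordinatewise and $x\cdot y$ is the ordinary inner product. For vectors, $O(\cdot)$ refers to the $\ell_1$ norm. We write $x_+,x_-\ge0$ for the positive and negative parts.

### C.1 The algorithm

**Proposition 9.** *Let $G:[-1,1]^n\to\mathbb R_+$ be smooth with nonpositive second partial derivatives, and let $G(\sigma)=2$ for some $\sigma\in\{\pm1\}^n$. Let $L_0\subseteq\dots\subseteq L_r$ be the spaces of vectors constant on the cells of nested partitions, starting with the trivial one. Let $\pi\in\mathbb R^n_+$.*

*Suppose that, for $k<r$ and all $x\in L_k$ in the cube, $\nabla G(x)$ is within $\ell_1$ distance $\tau$ of $\pi L_{k+1}$. If $\tau\le c\varrho^{-2r}$, then some $x\in L_r$ in the cube has $G(x)\ge1-Cr^C\varrho^{-2r}$.*

We first derive the theorem. Let $F$ be the multilinear extension of $f$, and let $\sigma$ encode an optimal set, of value $\mathrm{OPT}>0$. With $\theta=\varrho^{-2r}$ and $t$ uniform on $[-\theta,\theta]$, put
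$$G(x)=\mathbb E_t\,F\big((\mathbf1+(1-2\theta)x+t\mathbf1)/2\big).$$
Since $F$ is nonnegative and concave along nonnegative directions, $G(\sigma)\ge(1-3\theta/2)^2\,\mathrm{OPT}$. Let
$$\pi=\big(\nabla F(\tfrac\theta2\mathbf1)\big)_++\big(\nabla F((1-\tfrac\theta2)\mathbf1)\big)_- .$$
Then $|\nabla G|\le\pi$. For any set $J$, we have $\frac\theta2\sum_{i\in J}\partial_iF(\frac\theta2\mathbf1)\le F(\frac\theta2\mathbf1_J)\le\mathrm{OPT}$. With the symmetric bound, this gives $\|\pi\|_1\le4\,\mathrm{OPT}/\theta$. Integrating in $t$ shows that row $i$ of $\nabla^2G$ has absolute sum $O(\pi_i/\theta)$.

Fix a small mesh $\tau'$, depending only on $r$. In round $k+1$, the algorithm estimates $\nabla G$ at every point of a $\tau'$-grid of $L_k$ in the cube. In round one, it also estimates $\pi$ by some $\hat\pi\ge0$. All marginals lie in $[-\mathrm{OPT},\mathrm{OPT}]$. Polynomially many samples therefore give coordinatewise error $\tau'\mathrm{OPT}/n$, with total failure probability at most $\theta$.

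Divide each estimated partial derivative by $\hat\pi_i$, clip it to $[-1,1]$, and round it to the grid. Use $0$ if $\hat\pi_i=0$. Split the cells according to these values. The number of cells is bounded in terms of $r$ alone. After scaling so that $G(\sigma)=2$, the hypothesis of Proposition 9 holds for $\hat\pi$ with $\tau=O(\tau'/\theta^2)$.

One more round estimates $G$ on the grid of $L_r$. The algorithm picks the best point and samples the corresponding random set. The extra round changes only the constant $C$, so the theorem follows.

### C.2 Initial growth

We now prove Proposition 9. Write the maximum of $G$ on $L_r$ as $1-\delta$. We may assume that $r$ is large and $\delta\ge\varrho^{-2r}$. Thus $\tau$ is as small a constant multiple of $\delta$ as we wish.

Let $\sigma_k$ be the $\pi$-weighted average of $\sigma$ on each cell of the $k$th partition, taken to be zero on cells of weight zero. Call a vector *$k$-flat* if it is within $O(\tau)$ of $\pi L_k$. Flatness is preserved by averaging, by absolute values, and by multiplication by bounded elements of $L_k$. If $z$ is $k$-flat, then
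$$z\cdot(\sigma-\sigma_j)=O(\tau)\qquad(j\ge k).\tag{6}$$

Define the 1-flat vectors
$$b=\tfrac12\int_{-1}^1\nabla G(t\mathbf1)\,dt,\qquad\mu=\int_0^1\big(\nabla G(-t\mathbf1)-\nabla G(t\mathbf1)\big)\,dt\ge0 .$$
Put $\|y\|^2=\sum_i\mu_iy_i^2$, $E_k=\|\sigma_k\|^2$ and $\eta=E_2$. We record three facts.

- $E_k\le\|\mu\|_1\le2G(0)\le2$.
- By (6), $(\mu\sigma_j)\cdot\sigma_k=E_j+O(\tau)$ for $1\le j\le k$.
- By monotonicity, $\partial_iG$ varies by at most $2\mu_i$ on $[-\frac12,\frac12]^n$.

Let $X=\{i:\sigma_i=1\}$ and $Y=[n]\setminus X$. Write points as $(u,v)\in\mathbb R^X\times\mathbb R^Y$, and set $\phi(s,t)=G(s\mathbf1,t\mathbf1)$. Replacing $G(x)$ by $G(-x)$ exchanges the roles of $X$ and $Y$. We use this symmetry below. Define
$$R=\int_0^1\big[\partial_1\phi(-t,-t)-\partial_1\phi(t,-t)\big]+\big[\partial_2\phi(t,-t)-\partial_2\phi(t,t)\big]\,dt ,$$
where both brackets are nonnegative.

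**Lemma 10.** *We have $\delta\le1-G(0)\lesssim\eta$, $R\lesssim\eta$ and $b\cdot\sigma\lesssim\eta$. Moreover, $E_{k+1}\ge(1+c)E_k$ for $2\le k<r$.*

*Proof.* We apply the double greedy comparison (Buchbinder et al., 2015; Ene et al., 2018) along straight lines. Aggarwal and Lu (2026) use a related linearization along coordinate chains. For $\|x\|_\infty\le3/4$, put
$$A^\pm=\int_0^1\nabla G(\lambda x\pm(1-\lambda)\mathbf1)\,d\lambda,\qquad s=A^--A^+,\qquad g=\tfrac12\big((1-x)A^-+(1+x)A^+\big).$$
Then $s(0)=\mu$ and $g(0)=b$. Nonnegativity of $G(\pm\mathbf1)$ gives
$$2G(x)\ge(1+x)\cdot A^--(1-x)\cdot A^+ .$$
The segment from $\sigma$ to $x$ lies coordinatewise between the two segments defining $A^\pm$. Hence
$$2-G(x)\le\sum_X(1-x_i)A_i^--\sum_Y(1+x_i)A_i^+ ,$$
with slack $R$ at $x=0$. Combining the two inequalities,
$$G(x)-1\ge g(x)\cdot(x-\sigma/2)+\tfrac12\sum_is_i(x)x_i^2 ,\tag{7}$$
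with an additional term $R/2$ on the right at $x=0$.

The matrices $M^\pm=-\nabla A^\pm$ are symmetric and have nonnegative entries. Integration by parts gives $M^-(\mathbf1+x)+M^+(\mathbf1-x)=s$, so $(M^-+M^+)\mathbf1\le4s$. Grönwall's inequality along the segment from $0$ to $x$ yields $e^{-3}\mu\le s\le e^3\mu$. The Jacobian of $g$ is entrywise dominated by $\operatorname{diag}(s)+M^-+M^+$. This matrix is symmetric and has row sums $O(\mu_i)$. By Cauchy–Schwarz,
$$|(g(x)-b)\cdot y|\lesssim\|x\|\,\|y\| .\tag{8}$$

For $x\in L_k$, the vector $g(x)$ is $(k+1)$-flat. Taking $x=\frac34\sigma_1$ in (7), and using (6) and (8), gives $b\cdot\sigma\lesssim E_2$. Taking $x=0$ gives $1-G(0)+R/2\le b\cdot\sigma/2$. This proves the first claims.

Finally, $x=\sigma_k/2$ gives
$$-\delta\ge cE_k-C\sqrt{E_k}\,\|\sigma_{k+1}-\sigma_k\|-C\tau .$$
Thus $\|\sigma_{k+1}-\sigma_k\|^2\ge cE_k$. The left side equals $E_{k+1}-E_k+O(\tau)$, and $\tau$ is a small multiple of $\eta$. ∎

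### C.3 Stability

Let $h=1/20$ and $\mathcal B=[-h,h]^n$. For $x=(u,v)\in\mathcal B$, define
$$m(x)=\big(\nabla_uG(3h\mathbf1,v),\ \nabla_vG(u,-3h\mathbf1)\big),\qquad K(x)=m(0)-m(x),\qquad e(x)=\nabla G(x)-m(x).$$
The map $K$ preserves order. Its $X$ part depends only on $v$, and its $Y$ part only on $u$. Monotonicity of the gradient gives
$$0\le\sigma e(x)\le2\mu .\tag{9}$$

**Lemma 11.** *For $x,y\in\mathcal B$ and $|t|\le h$:*

1. *$K(x)\cdot y=K(y)\cdot x+O(\eta)$. Consequently, $K(\sum a_jx_j)=\sum a_jK(x_j)+O(\eta)$ whenever all arguments lie in $\mathcal B$ and $\sum|a_j|=O(1)$.*
2. *$\nabla G(3h\sigma+x)=\nabla G(3h\sigma)-K(x)+O(\eta)$.*
3. *$m(0)=b+O(\eta)$ and $K(t\mathbf1)=t\mu+O(\eta)$.*
4. *$\int_{-h}^h\|e(t\mathbf1)\|_1\,dt\lesssim\eta$.*

*Proof.* We define an error $S$, prove the estimates in terms of $S$, and then use them to show $S\lesssim\eta$.

**Step 1: the error.** Concavity and nonnegativity give $\phi(1,t)\ge1-t$ and $\phi(t,-1)\ge1+t$. Put
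$$\alpha(t)=\partial_1\phi(t,t)-1+\frac{\phi(t,t)}{1-t},\qquad\beta(t)=-\partial_2\phi(t,t)-1+\frac{\phi(t,t)}{1+t} .$$
The tangent to $\phi(\cdot,t)$ at $t$ exceeds that function by at most $(1-t)\alpha(t)$ on $[t,1]$. In particular, $\alpha\ge0$ and
$$\partial_1\phi(t,t)-\partial_1\phi(\tfrac12,t)\le3\alpha(t)\qquad(|t|\le\tfrac14).\tag{10}$$
The left side is the sum of the coordinatewise oscillations of $\nabla_uG(\cdot,t\mathbf1)$ on $[t,\frac12]^X$. Symmetric statements hold for $\beta$. Set $S=\int_{-1/4}^{1/4}(\alpha+\beta)$. Then (10) proves part 4 with $S$ in place of $\eta$.

For $\kappa(t)=\phi(t,t)/(1-t^2)$, direct calculation gives
$$\alpha+\beta=\nabla G(t\mathbf1)\cdot\sigma+2(\kappa-1),\qquad\alpha-\beta=(1-t^2)\kappa' .$$
Since $\kappa(0)<1$, the second identity gives $\int_{-1/4}^{1/4}2(\kappa-1)\le\frac8{15}S$. Hence
$$S\lesssim\int_{-1/4}^{1/4}\nabla G(t\mathbf1)\cdot\sigma\,dt .\tag{11}$$

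**Step 2: rectangles.** Fix closed intervals $I,I'\subset(-\frac14,\frac14)$, with $I'$ strictly to the left of $I$. We claim that, on $I^X\times I'^Y$, changing $u$ changes $\nabla_uG$ by $O(S)$, and changing $v$ changes $\nabla_vG$ by $O(S)$.

Enlarge both intervals by a small fixed amount. By averaging, choose $s_1<s_2<s_3$ in the enlarged $I$ with $\beta(s_j)\lesssim S$. Take $s_2\in I$, and take $s_1,s_3$ a constant distance outside $I$. Choose also $t\in I'$ with $\alpha(t)\lesssim S$.

Let $D(v)\ge0$ be the height of the concave function $s\mapsto G(s\mathbf1,v)$ at $s_2$ above its chord on $[s_1,s_3]$. By the symmetric form of (10), $D$ is within $O(S)$ of an affine function on the enlarged $v$-box. By (10), $D(t\mathbf1)\lesssim S$.

For any $v\in I'^Y$, we can write $t\mathbf1=\lambda v+(1-\lambda)v'$, with $\lambda\ge c$ and $v'$ in the enlarged box. Since $D(v')\ge0$, we get $D(v)\lesssim S$. By concavity, the derivative of $s\mapsto G(s\mathbf1,v)$ then varies by $O(S)$ on $I$. This variation is the total oscillation of $\nabla_uG(\cdot,v)$ on $I^X$. The other half of the claim is symmetric.

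**Step 3: parts 1 and 2.** Put $(u_0,v_0)=3h\sigma$. For $(u,v)\in\mathcal B$, let
$$\Delta=G(u_0+u,v_0+v)-G(u_0+u,v_0)-G(u_0,v_0+v)+G(u_0,v_0).$$
Apply Step 2 with $I=[2h,4h]$ and $I'=[-4h,h]$. Replacing $v_0$ by $0$ changes $\Delta$ by $O(S)$. Thus, up to $O(S)$, $\Delta$ equals both
$$u\cdot\big(\nabla_uG(u_0,v_0+v)-\nabla_uG(u_0,v_0)\big)\qquad\text{and}\qquad-u\cdot K_X(v).$$
Symmetrically, $\Delta=-v\cdot K_Y(u)+O(S)$. This gives the approximate symmetry of $K$. Testing against vectors with entries $\pm h$ gives its approximate linearity and, with Step 2, part 2. All errors so far are $O(S)$.

**Step 4: the whole diagonal.** Define the 1-flat vectors
$$B=\frac1{2h}\int_{-h}^h\nabla G(t\mathbf1)\,dt,\qquad w=\frac1{h^2}\int_0^h\big(\nabla G(-t\mathbf1)-\nabla G(t\mathbf1)\big)\,dt,$$
and $\xi(t)=\nabla G(t\mathbf1)-B+tw$. The estimates above give $m(t\mathbf1)=B-tw+O(S)$ for $|t|\le h$.

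Choose $s\in[\frac52h,\frac72h]$ with $\beta(s)\lesssim S$. For $J\subseteq X$, put
$$\Psi^\pm(t)=\pm\tfrac2h\big[G(s\mathbf1\pm\tfrac h2\mathbf1_J,\,t\mathbf1)-\phi(s,t)\big],\qquad\ell(t)=\sum_{i\in J}(B_i-tw_i).$$
By Step 2, $\Psi^\pm=\ell+O(S)$ on $[-h,h]$. By Step 1, $\phi(s,\cdot)$ is within $O(S)$ of an affine function on $[-1,h]$. Hence $\Psi^+$ is within $O(S)$ of a concave function there, and $\Psi^-$ of a convex one. Extrapolating gives $\Psi^+\le\ell+O(S)$ and $\Psi^-\ge\ell-O(S)$ on $[-1,0]$.

For $t\le0$, monotonicity gives
$$\Psi^-(t)\le\sum_{i\in J}\partial_iG(t\mathbf1)\le\Psi^+(t)+\big[\partial_1\phi(t,t)-\partial_1\phi(4h,t)\big].$$
The bracket integrates to at most $R$ on $[-1,-4h]$, and to at most $3S$ on $[-4h,0]$. Choose $J$ according to the signs of $\xi(t)$. It follows that $z=\int_{-1}^0|\xi(t)|\,dt$ satisfies $\sum_Xz_i\lesssim S+\eta$.

The vector $z$ is 1-flat, and $z\le C\mu$. By (6) and Cauchy–Schwarz,
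$$\|z\|_1=2\sum_Xz_i-z\cdot\sigma\lesssim S+\eta+\sqrt{\|z\|_1\,\eta} .$$
Together with the symmetric estimate, this proves
$$\int_{-1}^1\|\xi(t)\|_1\,dt\lesssim S+\eta .\tag{12}$$
In particular, $b=B+O(S+\eta)$ and $\mu=w+O(S+\eta)$.

**Step 5: bounding $S$.** The vector $\int_{-1/4}^{1/4}\nabla G(t\mathbf1)\,dt-b/2$ is 1-flat and bounded in absolute value by $C\mu$. By (12), its $\ell_1$ norm is $O(S+\eta)$. Its inner product with $\sigma$ is therefore $O(\sqrt{(S+\eta)\eta})$. By (11) and Lemma 10,
$$S\lesssim\eta+\sqrt{(S+\eta)\eta} .$$
Thus $S\lesssim\eta$, and all four parts follow. ∎

### C.4 Consequences of stability

We use the following inequality, valid when all its arguments lie in the cube:
$$G(x+y)-G(x)\ge\sum_i\int_0^{y_i}\partial_iG(x+t\mathbf1)\,dt .\tag{13}$$
Indeed, submodularity gives $G(x+y)+G(x)\ge G(x+y_+)+G(x-y_-)$. Integrating along $x+\min(y_+,t\mathbf1)$ and $x-\min(y_-,t\mathbf1)$, and using monotonicity of the gradient, gives (13).

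**Lemma 12.** *Let $x\in\mathcal B$.*

1. *$|b\cdot x|\lesssim\eta+\sqrt\eta\,\|x\|$.*
2. *$K(x)\cdot x\le\|x\|^2+O(\eta)$.*
3. *If $x\in L_k$ and $k<j\le r$, then $K(x)\cdot\sigma_j=-(\mu\sigma)\cdot x+O(\eta)$.*
4. *If $x\in L_k$ and $k\le r-2$, then $\|e(x)\|_1\lesssim\eta^{1/3}E_{k+2}^{2/3}$.*

*Proof.* **Part 1.** Averaging $x$ over the first partition changes $b\cdot x$ by $O(\tau)$ and increases $\|x\|^2$ by at most $O(\tau)$. We may thus assume $x\in L_1$. For $\lambda\in[0,1]$, Lemmas 10 and 11 and (13) give
$$C\eta\ge G(\pm\lambda x)-G(0)\ge\pm\lambda\,b\cdot x-\tfrac12\lambda^2\|x\|^2-C\eta .$$
Take $\lambda=\min(1,\sqrt\eta/\|x\|)$.

**Part 2.** By Lemma 11,
$$G(3h\sigma+x)-G(3h\sigma)-\nabla G(3h\sigma)\cdot x=-\tfrac12K(x)\cdot x+O(\eta).$$
By (13), the left side is at least $-\frac12\|x\|^2-O(\eta)$.

**Part 3.** We have $\nabla G(\pm x)=b\mp K(x)+e(\pm x)+O(\eta)$. Take the inner product with $\sigma-\sigma_j$. The gradient and $b$ contribute $O(\tau)$ by (6). The term $e(\pm x)$ contributes a nonnegative amount by (9). Using both signs gives $K(x)\cdot(\sigma-\sigma_j)=O(\eta)$.

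The block structure of $K$ and Lemma 11(3) give $K(h\sigma)=-h\mu\sigma+O(\eta)$. Approximate symmetry then gives $K(x)\cdot\sigma=-(\mu\sigma)\cdot x+O(\eta)$.

**Part 4.** Let
$$z=e(x)+e(-x)=\nabla G(x)+\nabla G(-x)-2b+O(\eta).$$
By (9), $|e(x)|\le|z|$. By symmetry, it suffices to bound $\|z_+\|_1$.

The vector $z_+$ is supported on $X$, is at most $4\mu$, and is within $O(\eta)$ of $\pi L_{k+1}$. Approximate $\frac h4z_+$ and $\mu$ by nonnegative elements of $\pi L_{k+1}$, and truncate their ratio at $h$. This gives $\zeta\in L_{k+1}\cap[0,h]^n$ with $\mu\zeta=\frac h4z_++O(\eta)$. Let $p=\zeta\mathbf1_X$ and $W=\mu\cdot p$. Then
$$\mu\cdot(\zeta-p)\lesssim\eta,\qquad W=\tfrac h4\|z_+\|_1+O(\eta).$$
Since $K(\zeta-p)\ge0$, Lemma 11 gives $\|K(\zeta-p)\|_1=\mu\cdot(\zeta-p)+O(\eta)\lesssim\eta$. Put $q=h(\sigma_{k+2})_-$. Using $K(p)\ge0$ and part 3 for $\zeta$,
$$K(p)\cdot q\ge-hK(p)\cdot\sigma_{k+2}=hW+O(\eta).$$

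For $\lambda\in(0,1]$, we bound the value of $\zeta-\lambda q\in L_r\cap\mathcal B$ in three steps.

First, monotonicity and part 1 give
$$G(p)-G(0)\ge m(0)\cdot p\ge-C\big(\eta+\sqrt{\eta W}\big).$$

Second, for $0\le t\le h$,
$$\nabla G(p-t\mathbf1)=b-K(p)+t\mu+e(p-t\mathbf1)+O(\eta),$$
and monotonicity gives $e(p-t\mathbf1)_+\le e(-t\mathbf1)_+$. By (13), Lemma 11(4) and part 1,
$$G(p-\lambda q)-G(p)\ge\lambda hW-C\big(\eta+\lambda^2E_{k+2}\big).$$

Third, $|\nabla G-b|\le C\mu$ on $\mathcal B$. Part 1, applied to $\zeta-p$, then gives $G(\zeta-\lambda q)-G(p-\lambda q)\ge-C\eta$.

The three increments sum to at most $1-G(0)\lesssim\eta$. Hence $\lambda W\lesssim\eta+\sqrt{\eta W}+\lambda^2E_{k+2}$, and so $W\lesssim\eta/\lambda^2+\lambda E_{k+2}$. Take $\lambda=(\eta/E_{k+2})^{1/3}$. ∎

### C.5 Proof of Proposition 9

Put $\mathcal A(x)=K(x)\cdot x+\|x\|^2$. By Lemmas 11(1) and 12(3), the cross terms between different $\sigma_i$ cancel. Thus, whenever $\sum_{i\ge1}|a_i|\le1$,
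$$\mathcal A\Big(h\sum_ia_i\sigma_i\Big)=\sum_ia_i^2\,\mathcal A(h\sigma_i)+O(\eta).\tag{14}$$

Fix $2\le j<k\le r-2$. Set $p_j=1$, $p_i=\varrho^{-(i-j-1)}$ for $j<i\le k$, and $p_{k+1}=p_{k+2}=0$. The numbers $a_i=(p_i-p_{i+2})/2$, for $j\le i\le k$, are nonnegative and sum to one. Let
$$x=h\sum_{i=j}^ka_i\sigma_i,\qquad x'=h\sum_{i=j}^k(-1)^ia_i\sigma_i .$$
Integrating the gradient from $0$ to $x$ gives
$$C\eta\ge G(x)-G(0)=b\cdot x-\tfrac12K(x)\cdot x+\int_0^1e(\lambda x)\cdot x\,d\lambda+O(\eta).$$
By Lemma 12(1) and 12(4), $K(x)\cdot x\ge-C\eta^{1/3}E_{k+2}^{2/3}$. Combining this with (14) and Lemma 12(2),
$$\|x\|^2-C\eta^{1/3}E_{k+2}^{2/3}\le\mathcal A(x)=\mathcal A(x')+O(\eta)\le2\|x'\|^2+O(\eta).$$

Expand $x$ and $x'$ in the increments $\sigma_j,\ \sigma_{j+1}-\sigma_j,\dots,\sigma_k-\sigma_{k-1}$, which are orthogonal up to $O(\tau)$. Their coefficients are $\frac h2(p_i+p_{i+1})$ and $\pm\frac h2(p_i-p_{i+1})$. With $d_j=E_j$ and $d_i=E_i-E_{i-1}$ for $i>j$,
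$$\frac4{h^2}\big(2\|x'\|^2-\|x\|^2\big)=\sum_{i=j}^kd_i\big(p_i^2+p_{i+1}^2-6p_ip_{i+1}\big)+O(\tau).$$
Every interior term vanishes, because $\varrho+\varrho^{-1}=6$. The two boundary terms give
$$4E_j\le\varrho^{-2(k-j-1)}E_k+C\eta^{1/3}E_{k+2}^{2/3}.$$
Writing $N_k=E_k/\eta$, we conclude that
$$N_l\ge c\min\big\{\varrho^{2(l-j)}N_j,\ N_j^{3/2}\big\}\qquad(2\le j\le l\le r).\tag{15}$$
Here $l=k+2$, and the cases $l\le j+2$ follow from monotonicity.

By Lemma 10, $N_{j_0}$ exceeds any prescribed constant at some $j_0=O(1)$. Given a lower bound $y$ on $N_j$, apply (15) with $l-j=\lfloor\ln y/(4\ln\varrho)\rfloor$, shortening the last step so that it ends at $r$. Each step multiplies the lower bound by $c\varrho^{2(l-j)}$. If the initial constant is large enough, each full step replaces $y$ by at least $y^{5/4}$. The step lengths therefore grow geometrically, and there are $O(\log r)$ steps. Hence $N_r\ge cr^{-C}\varrho^{2r}$. Since $E_r\le2$,
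$$\delta\lesssim\eta=E_r/N_r\lesssim r^C\varrho^{-2r}.\qquad∎$$
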